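\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{Job Parallelism with Lookahead:\\ Optimal Latency in Large-Scale Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How small can the delay be made when each job may be processed by a few servers at once? We study $n$ unit-speed servers fed by a Poisson stream of rate $n\lambda$. Job sizes are i.i.d.\ with unit mean, and each job can be served simultaneously by $d\geq 2$ random servers. A central preemptive scheduler knows the sizes and sees arrivals $h$ time units in advance. We fix $d$, let $n\to\infty$ and then $\lambda\to1$, and write $L=\log(1/(1-\lambda))$. For every size distribution and every $\eta>0$, the optimal mean delay stays bounded if $h\geq(1+\eta)L/(\theta(d-1))$, where $\theta$ is an explicit constant. This threshold is sharp when all exponential moments of the size are finite. For sizes with a finite moment of order $p>1$, we bound the optimal delay on both sides, for every $h\geq0$, by the number of steps taken by a scalar recursion. The optimal delay is asymptotic to $\frac1d\log_d(L/(1+h))$ for exponential sizes and to $\frac1d(\log^*L-\log^*(1+h))$ for Pareto sizes, whenever these expressions tend to infinity. The case $h=0$ gives the online optimum.
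\end{abstract}

\section{Introduction}\label{sec:intro}

Take $n$ servers of unit speed, and let jobs of mean size one arrive in a Poisson stream of rate $n\lambda$, where $\lambda<1$. Each job is tied to $d\geq2$ randomly chosen servers. These may work on it at the same time, and it departs when their contributions add up to its size. Ganesh and Mukhopadhyay~\cite{GM} proposed this as a model of parallel computation in data centres. For exponential sizes and processor-sharing servers, their mean-field heuristic predicts a mean delay of $O(L)$ in large, heavily loaded systems, where
\[
L=\log\frac1{1-\lambda}.
\]
They also analysed a static version, in which all jobs are present at the outset and a well-chosen division of capacity finishes them in a time that does not grow with $n$. They left open whether the dynamic system, too, admits better algorithms than equal sharing.

In this paper, we ask how well the best algorithm can do. The scheduler in the static version has two advantages: it knows the job sizes, and it faces no unknown future. We therefore let the scheduler know the sizes and see the arrivals of the next $h$ time units. Such notice is available when jobs are reserved in advance or produced by an earlier stage of a pipeline. The parameter $h$ interpolates between the online problem, $h=0$, and the offline problem.

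Our key finding is that a lookahead of order $L$ keeps the mean delay bounded all the way to full load, even for $d=2$. For bounded job sizes, among others, we find the exact constant at which this happens. We also obtain the trade-off between delay and lookahead below the threshold. For example, with exponential sizes and no lookahead the optimal delay is asymptotic to $\frac1d\log_d\log\frac1{1-\lambda}$, which is exponentially smaller than the prediction for equal sharing.

The intuition is as follows. A typical server may idle for only a fraction $1-\lambda$ of the time, so it must be insured against long spells in which few of its jobs arrive. This takes about $L/\theta$ units of work, for a constant $\theta$ defined below. Unfinished jobs provide such insurance, at the price of delay. Announced jobs provide it free of charge: the window holds about $dh$ units of work for the server, which needs only $h$ of them. The rest of the insurance is best held in a few large jobs, each shared by $d$ servers. Large jobs are scarce, however, so they can only cover rare events.

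\subsection{Contributions}

In Section~\ref{sec:main}, we state the main results. Theorem~\ref{thm:threshold} shows that a lookahead slightly above $L/(\theta(d-1))$ gives bounded delay in the large-system limit for every size distribution, and that a lookahead slightly below it does not if all exponential moments are finite. Theorem~\ref{thm:law} gives upper and lower bounds for every $h$, assuming a finite moment of order $p>1$. The bounds yield the leading term, with its constant, for deterministic, exponential, heavy-tailed Weibull and Pareto sizes.

In Section~\ref{sec:lower}, we prove the lower bounds. They hold for every $n$ and every policy.

Next, we build a policy that attains the upper bounds. In Section~\ref{sec:static}, we prove a static allocation lemma. It allows any server to claim nearly all of its jobs in a batch, provided that few servers do so. In Section~\ref{sec:stock}, we show that a server with this right can imitate a buffer of size about $(d-1)h$ while holding a bounded amount of work on average. In Section~\ref{sec:reserve}, we cover the remaining idle time by a hierarchy of shared reserve jobs. We assemble and analyse the policy in Section~\ref{sec:policy}. It is centralised, it depends on $\lambda$ and on the size distribution, and its guarantee holds as $n\to\infty$ for fixed $\lambda$.

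\subsection{Related work}

Delay of order $L$ is the usual behaviour of large systems with a fixed number of choices per job. For exponential sizes, joining the shortest of $d$ queues~\cite{VDK,Mit} gives delay asymptotic to $L/\log d$. Joining the least loaded of $d$ queues gives $L/(d-1)$, as does first-come-first-served (FCFS) service of $d$ independent copies~\cite{Gardner,HVH}. Gast and Van Houdt~\cite{GVH} refined the mean-field approximation for processor sharing and gave numerical evidence that it is not exact. These works analyse particular policies.

Scheduling by size in the supermarket model was studied by simulation in~\cite{MD}. Policies that use sizes optimally in heavy traffic are known for dispatching~\cite{GSH}. Recently, Xie, Scully, Righter and Grosof~\cite{XSRG} obtained such a policy for the generalised switch, which includes compatibility constraints, under assumptions that include bounded sizes. In both works the number of servers is fixed as $\lambda\to1$, and the benchmark is a single pooled server. That benchmark is uninformative here, since its delay vanishes as $n\to\infty$.

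The closest precedent for our results on lookahead is the work of Spencer, Sudan and Xu~\cite{SSX} on a single queue from which a fraction of the arrivals may be diverted. They showed that the optimal online delay is of order $L$, while a lookahead of $O(L)$ makes it bounded. Xu~\cite{Xu} proved that this order of lookahead is necessary, and Bray~\cite{Bray} studies a related question for loss networks. The idea of measuring information by a window is taken from these papers. In our model nothing can be diverted, and the future work on which one server relies is also claimed by $d-1$ others.

Static load balancing on random hypergraphs was studied by Hajek~\cite{Hajek}; see also~\cite{AS}. The combination of a flow argument with a union bound over sets of servers, which we use in Section~\ref{sec:static}, appears in~\cite{SEK}. Batching jobs in order to exploit expansion is due to Tsitsiklis and Xu~\cite{TX}, who obtain vanishing waiting times when the degree grows with $n$.

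\section{System Model and Notation}\label{sec:model}

There are $n\geq d$ servers, where $d\geq2$ is fixed, and the system starts empty. Arrivals form a Poisson process of rate $n\lambda$, with $0<\lambda<1$. Independently for each job, we draw a size distributed as $S$, where $S>0$ and $\E S=1$, and a uniformly random list of $d$ distinct servers. We say that the job \emph{contains} these servers, and call the first of them its \emph{owner}. The size of a job always means its original size.

At each instant, a server divides at most one unit of capacity among the jobs present that contain it. A job leaves when the total work done on it reaches its size. A \emph{policy with lookahead} $h\in[0,\infty)$ chooses the service rates at time $t$ as a function of the arrival times, sizes and server lists of all jobs arriving by time $t+h$, and of independent randomness. A job cannot be served before it arrives.

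Let $N(t)$ be the number of jobs present. In accordance with Little's law, the mean delay of a policy is
\[
\limsup_{t\to\infty}\frac1{n\lambda t}\int_0^t\E N(r)\,dr .
\]
We write $T_n^*(\lambda,h)$ for its infimum over policies with lookahead $h$, and set
\[
T^*(\lambda,h)=\limsup_{n\to\infty}T_n^*(\lambda,h).
\]

Let $\epsilon=1-\lambda=e^{-L}$. We describe the size distribution by its quantiles,
\[
q(u)=\inf\{x:\prob(S>x)\leq e^{-u}\},\qquad u>0 .
\]
The function $q$ is positive and non-decreasing, and $\prob(S>q(u))\leq e^{-u}\leq\prob(S\geq q(u))$. If $\E S^p<\infty$ with $p>1$, and $b=1/p$, then Markov's inequality gives
\begin{equation}\label{eq:tails}
q(u)\leq Ce^{bu},\qquad \E[S;S>q(u)]\leq\int_u^\infty q(r)e^{-r}\,dr\leq Ce^{-(1-b)u}.
\end{equation}
Throughout, $C$ denotes a finite constant that may change from line to line and does not depend on $n$, $\lambda$ or $h$. We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. The number of times the logarithm must be applied to $x$ to obtain a value at most $1$ is denoted by $\log^*x$. An event holds w.h.p.\ if its probability tends to $1$ as $n\to\infty$ with all other parameters fixed.

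\section{Optimal delay}\label{sec:main}

Let $\theta$ be the positive solution of
\begin{equation}\label{eq:theta}
\theta=d\bigl(1-\E e^{-\theta S}\bigr).
\end{equation}
As a function of $\theta$, the right-hand side is bounded and strictly concave, with slope $d>1$ at the origin. Hence the solution exists and is unique, and the right-hand side exceeds the left precisely between $0$ and the solution. Define
\[
h^*(\lambda)=\frac{L}{\theta(d-1)} .
\]

\begin{theorem}\label{thm:threshold}
Fix $\eta\in(0,1)$.
\begin{enumerate}
\item For every size distribution with unit mean, there is a constant $C$ such that $T^*(\lambda,h)\leq C$ for all $\lambda\in(0,1)$ and all $h\geq(1+\eta)h^*(\lambda)$.
\item If $\E e^{cS}<\infty$ for all $c>0$, then $\inf_nT_n^*(\lambda,(1-\eta)h^*(\lambda))\to\infty$ as $\lambda\to1$.
\end{enumerate}
\end{theorem}

To describe the delay for general $h$, let $K_a(\lambda,h)$, for $a>0$, be the number of iterations of the map
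\begin{equation}\label{eq:map}
u\mapsto u+a\,q(u),\qquad\text{started at }u=1+a(d-1)h,
\end{equation}
that are needed to reach a value at least $L$. It is zero if the starting value is already at least $L$.

\begin{theorem}\label{thm:law}
Suppose that $\E S^p<\infty$ for some $p>1$. Fix $\eta\in(0,1)$ and
\[
0<a_-<\frac{p\,\theta}{p+4d+4},\qquad a_+>\frac{p\,\theta}{p-1}.
\]
There is a constant $C$ such that, for all $\lambda\in(0,1)$ and $h\geq0$,
\[
\frac{1-\eta}{d}K_{a_+}(\lambda,h)-C\leq\inf_nT_n^*(\lambda,h)\leq T^*(\lambda,h)\leq\frac1dK_{a_-}(\lambda,h)+C .
\]
In particular, if all moments of $S$ are finite, then any $0<a_-<\theta<a_+$ may be used.
\end{theorem}

\begin{corollary}\label{cor:examples}
Let $\lambda\to1$, and let $h=h(\lambda)\geq0$ be arbitrary. If $S=1$, then
\[
T^*(\lambda,h)=\frac1d\Bigl(\frac L\theta-(d-1)h\Bigr)^++o(L).
\]
For each distribution in the table below, scaled to have unit mean, $T^*(\lambda,h)\sim\Phi/d$ if $\Phi\to\infty$, and $T^*(\lambda,h)$ is bounded if and only if $\Phi$ is bounded above.
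\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|l|l}
Distribution & $\prob(S>x)$ & $\Phi$\\ \hline
Exponential & $e^{-x}$ & $\log_d\bigl(L/(1+h)\bigr)$\\
Weibull, $0<\alpha<1$ & $e^{-cx^\alpha}$ & $\bigl(\log\log L-\log\log(3+h)\bigr)/\log(1/\alpha)$\\
Pareto, $\alpha>1$ & $\min(1,cx^{-\alpha})$ & $\log^*L-\log^*(1+h)$
\end{tabular}
\end{center}
\end{corollary}

\begin{proof}
If $S=1$, then $K_a=\lceil((L-1)/a-(d-1)h)^+\rceil$. For exponential sizes, $q(u)=u$ and $\theta=d-1$, and $K_a=(\log(L/(1+h)))^+/\log(1+a)+O(1)$. In both cases we apply Theorem~\ref{thm:law} and let $a_\pm\to\theta$ and $\eta\to0$.

In the other two cases, $K_a=\Phi^++O(1)$ for every fixed $a$, so it suffices to let $\eta\to0$. Indeed, for Weibull sizes an iteration from a large $u$ increases $\log\log u$ by $\log(1/\alpha)+O(1/\log u)$, and the errors are summable along an orbit. For Pareto sizes, the map $f$ in~\eqref{eq:map} satisfies $f(Au)\geq Ae^u$ and $f(u/A)\leq e^u/A$ for a suitable constant $A$ and all large $u$. Its iterates therefore lie between rescaled iterates of the exponential function.
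\end{proof}

Thus the information needed for bounded delay depends strongly on the tail. Exponential sizes need a lookahead of order $L$, and any positive constant will do. Heavy-tailed Weibull sizes need only a positive power of $L$. For Pareto sizes, any fixed iterate of the logarithm of $L$ is enough.

\section{Lower bound}\label{sec:lower}

In this section, we prove the first inequality of Theorem~\ref{thm:law} and the second part of Theorem~\ref{thm:threshold}. Fix $n$ and a policy with finite mean delay. For non-negative quantities $g_j(t)$ attached to the servers, write
\[
\avg g=\limsup_{t\to\infty}\frac1{nt}\sum_{j=1}^n\int_0^t\E g_j(r)\,dr .
\]
For $x>0$, consider the jobs of size at most $x$ that contain server $j$. Let $W_j^x(t)$ be the unfinished work of those present at time $t$. Let $Y_j^x(t)$ be $W_j^x(t)$ plus the total size of those arriving in $(t,t+h]$.

\begin{lemma}\label{lem:drift}
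For each $\theta_1>\theta$ there is a constant $C$ such that, for all $x>0$ and $r\geq0$,
\[
\avg{\ind(Y^x\leq h-1+r)}\leq C(1+h)\bigl(\epsilon+\E[S;S>x]\bigr)e^{\theta_1r}.
\]
\end{lemma}

\begin{proof}
Let $\epsilon_x=\epsilon+\E[S;S>x]$, and let $\sigma_j(t)$ be the rate at which server $j$ works on jobs of size at most $x$. Since the delay is finite, $\int_0^t\E N(r)\,dr\leq mt$ for some $m$ and all large $t$. For any $\nu\in(0,1)$, there is then a time in $[(1-\nu)t,t]$ at which $\E N\leq m/\nu$. So the expected work done by time $t$ on jobs of size at most $x$ is at least $n\lambda\E[S;S\leq x](1-\nu)t-xm/\nu$. It follows that $\avg{1-\sigma}\leq\epsilon_x$.

If $Y_j^x(t)\leq h-1$, then $\int_t^{t+h}(1-\sigma_j(r))\,dr\geq1$. Hence $\avg{\ind(Y^x\leq h-1)}\leq h\epsilon_x$.

Now let $f(y)=\exp(-\theta_1(y-h+1)^+)$ and $c_1=\theta_1-d(1-\E e^{-\theta_1S})>0$. Jobs containing $j$ enter the window at rate $d\lambda$, independently of all that the policy has seen. Between these instants, $Y_j^x$ decreases at rate at least $\sigma_j$. When $Y_j^x>h-1$, the drift of $f(Y_j^x)$ is therefore at least
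\[
\theta_1\sigma_jf(Y_j^x)-d(1-\E e^{-\theta_1S})f(Y_j^x)\geq c_1f(Y_j^x)-\theta_1(1-\sigma_j).
\]
Otherwise $f(Y_j^x)=1$ and the drift is at least $-d$. As $f$ is bounded, the long-run average of the drift is zero. Consequently,
\[
c_1\avg{f(Y^x)}\leq\theta_1\epsilon_x+(d+c_1)h\epsilon_x ,
\]
and the lemma follows from Markov's inequality.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:law}]
Write $a=a_+$ and $b=1/p$. Choose $\theta_1>\theta$ and $a'\in(0,a)$ such that $\nu=1-b-\theta_1/a'>0$. By Lemma~\ref{lem:drift} and~\eqref{eq:tails},
\[
\avg{\ind\bigl(Y^{q(u)}\leq h-1+u/a'\bigr)}\leq C(1+h)e^{-\nu u},\qquad 1\leq u\leq L .
\]
Let $u_0=M+a(d-1)h$. If the constant $M$ is large, then the sum of these bounds over the integers $u\geq u_0$ is at most $\eta/2$, for every $h$.

Work containing a given server arrives at mean rate $d\lambda<1+(a/a')(d-1)$. By the strong law of large numbers, we may enlarge $M$ so that, for every $h$, the amount arriving in $(t,t+h]$ is at most $h-1+u_0/a'$ with probability at least $1-\eta/2$. Hence, outside an event whose indicator has average $\avg{\cdot}$ at most $\eta$,
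\begin{equation}\label{eq:profile}
W_j^{q(u)}(t)>\frac{u-u_0}{a'}\qquad\text{for all integers }u\in[u_0,L].
\end{equation}

Suppose that~\eqref{eq:profile} holds. Let $s_1\leq\dots\leq s_Q$ be the sizes of the jobs present that contain $j$, and put $v_k=u_0+1+a'(s_1+\dots+s_k)$ for $0\leq k\leq Q$. If $v_k\leq L$, then~\eqref{eq:profile} with $u=\lfloor v_k\rfloor$ gives $W_j^{q(u)}(t)>s_1+\dots+s_k$. Thus more than $k$ of these jobs have size at most $q(u)$. It follows that $Q>k$ and $v_{k+1}\leq v_k+aq(v_k)$.

The map~\eqref{eq:map} is increasing, so $Q$ is at least the number of iterations needed to reach $L$ from $v_0=M+1+a(d-1)h$. The orbit defining $K_a$ reaches $v_0$ within $1+M/(aq(1))$ steps. Hence $Q\geq K_a-C$. Each job is counted at $d$ servers, so the mean delay is at least $(1-\eta)K_a/d-C$.
\end{proof}

\begin{proof}[Proof of part 2 of Theorem~\ref{thm:threshold}]
The hypothesis implies that all moments are finite and that $q(u)/u\to0$. Choose $a_+>\theta$ with $(1-\eta)a_+<\theta$. For $h=(1-\eta)h^*$, the orbit starts at a distance of order $L$ below $L$, and its steps below $L$ are at most $a_+q(L)=o(L)$. So $K_{a_+}\to\infty$.
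\end{proof}

\section{Static version}\label{sec:static}

We now turn to the upper bounds, beginning with a single batch of jobs. An \emph{allocation} divides all the work of each job among the servers that it contains. We need allocations that respect prescribed lower and upper limits at every server. The limits may depend on the batch in an arbitrary way.

\begin{lemma}\label{lem:static}
Let $\delta\in(0,1/4)$, $\alpha_0=(\delta/(ed^3))^2$ and $\kappa=\alpha_0/12$. Let $s>0$ and $\Delta\geq3s/\kappa^2$. Consider a Poisson number of independent jobs, with i.i.d.\ sizes at most $s$ and uniform server lists independent of the sizes. Suppose that their mean total size lies in $[(1-\kappa)n\Delta,n\Delta]$, and let $A_j$ be the total size of those containing $j$. Then w.h.p.\ the following holds simultaneously for all vectors $l\leq r$ in $\mathbb R^n$. Suppose that
\begin{enumerate}
\item[(i)] $0\leq l_j\leq(A_j-\delta\Delta)^+$ and $r_j\geq\delta\Delta$ for all $j$;
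\item[(ii)] there is $X\in[0,\Delta]^n$ with $\Delta/3\leq\frac1n\sum_jX_j\leq2\Delta/3$ and
\[
\frac1n\sum_j\bigl(|l_j-(\Delta-X_j)|+|r_j-(2\Delta-X_j)|\bigr)\leq\kappa\Delta .
\]
\end{enumerate}
Then some allocation gives each server $j$ an amount of work in $[l_j,r_j]$.
\end{lemma}

\begin{proof}
For a set $J$ of servers, let $\Gamma(J)$ be the total size of the jobs with at least one server in $J$. Let $\Gamma^\circ(J)$ be the total size of those with all their servers in $J$. By Hoffman's circulation theorem~\cite{Sch}, for $0\leq l\leq r$ the required allocation exists if and only if
\begin{equation}\label{eq:hall}
\sum_{j\in J}l_j\leq\Gamma(J)\quad\text{and}\quad\Gamma^\circ(J)\leq\sum_{j\in J}r_j\qquad\text{for all }J .
\end{equation}

First let $|J|=k\leq\alpha_0n$. The total size of the jobs with at least two servers in $J$ is compound Poisson, with jumps at most $s$ and mean at most $d^2\Delta k^2/n$. By the Chernoff bound, it exceeds $\delta\Delta k/d$ with probability at most
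\[
\Bigl(\frac{ed^3k}{\delta n}\Bigr)^{\delta\Delta k/(ds)}\leq\Bigl(\frac kn\Bigr)^{2k},
\]
since the base is at most $\sqrt{k/n}$ and the exponent is at least $4k$. The union bound over all such non-empty sets is at most $\sum_{1\leq k\leq\alpha_0n}(ek/n)^k$, which tends to zero. So w.h.p.\ all these sets satisfy
\[
\Gamma(J)\geq\sum_{j\in J}(A_j-\delta\Delta),\qquad\Gamma^\circ(J)\leq\delta\Delta|J| .
\]
Together with (i), this gives~\eqref{eq:hall}. For the first inequality, we apply the bound to $\{j\in J:l_j>0\}$.

Next let $|J|=\alpha n$ with $\alpha>\alpha_0$. By Bernstein's inequality, $\Gamma^\circ$ of a given set differs from its mean by more than $\kappa n\Delta$ with probability at most $2\exp(-\kappa^2n\Delta/(3s))\leq2e^{-n}$. So w.h.p.\ this happens for none of the $2^n$ sets. Applying this to $J$, its complement and the set of all servers, and using $d\geq2$, we obtain
\[
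\frac{\Gamma^\circ(J)}{n\Delta}\leq\alpha-\alpha(1-\alpha)+\kappa,\qquad
\frac{\Gamma(J)}{n\Delta}\geq\alpha+\alpha(1-\alpha)-3\kappa .
\]
By (ii), both $\sum_{j\in J}X_j$ and $\sum_{j\in J}(\Delta-X_j)$ are at least $n\Delta(\alpha-2/3)^+$. Hence
\[
\frac1{n\Delta}\sum_{j\in J}l_j\leq\alpha-(\alpha-\tfrac23)^++\kappa,\qquad
\frac1{n\Delta}\sum_{j\in J}r_j\geq\alpha+(\alpha-\tfrac23)^+-\kappa .
\]
Since $\alpha(1-\alpha)+(\alpha-2/3)^+\geq\alpha_0/3=4\kappa$ on $[\alpha_0,1]$, both inequalities in~\eqref{eq:hall} hold.
\end{proof}

\section{Lookahead as a substitute for stock}\label{sec:stock}

In this section, we decide how much allocated work, or \emph{stock}, each server should hold. We first fix the parameters for the rest of the paper. Let $\theta'\in(0,\theta)$. By~\eqref{eq:theta}, every sufficiently small $\delta\in(0,1/4)$ satisfies
\begin{equation}\label{eq:delta}
(1-\delta)d\,\E\bigl[1-e^{-\theta'S};S\leq1/\delta\bigr]\geq(1+2\delta)\theta' .
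\end{equation}
Fix such a $\delta$, take $\kappa$ from Lemma~\ref{lem:static}, and let $\gamma=\kappa/13$. Choose $s\geq1/\delta$ with $\E[S;S>s]\leq\gamma/4$. We shall choose a large constant $\Delta\geq\max(3s/\kappa^2,8/\theta')$, and after it a large constant $w$. None of these depends on $n$, $\lambda$ or $h$. We may assume that $\epsilon\leq\gamma/2$, since otherwise processor sharing at the owner has delay $1/\epsilon\leq2/\gamma$.

From now on, time is counted in \emph{slots} of length $\Delta$, and slot $t$ is the interval $[t,t+1)$. A server can do $\Delta$ units of work in a slot. In Section~\ref{sec:reserve}, each job will be marked independently, with a probability that depends only on its size and is at most $\gamma/4$. Unmarked jobs of size at most $s$ are called \emph{ordinary}. Their mean total size per slot lies in $[(1-\gamma)n\Delta,n\Delta]$.

The ordinary jobs arriving in slot $t-1$ will be allocated at time $t$. Let $A_j(t)$ be the total size of those containing $j$, and put
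\[
\xi_j(t)=(A_j(t)-\delta\Delta)^+-\Delta .
\]
This is the most that server $j$ may claim under Lemma~\ref{lem:static}, less the work it needs for one slot. For each $j$, these variables are i.i.d.\ in $t$. Let
\begin{equation}\label{eq:y}
H=\lfloor h/\Delta\rfloor,\quad v=(d-1-3\delta)\Delta,\quad y=w+vH\geq w-d\Delta+(1-3\delta)(d-1)h .
\end{equation}
Dropping the index $j$, define a target $G$, a floor $Z$ and a ceiling $U$ by
\begin{align*}
G(t)&=w+\max_{0\leq i\leq H}\sum_{m=1}^i\bigl(v-\xi(t+m)\bigr),\\
Z(t)&=\min\{G(t),\,Z(t-1)^++\xi(t)\},\\
U(t)&=\max\{Z(t),\,w+\Delta,\,U(t-1)-\Delta/2\},
\end{align*}
with $Z(0)=G(0)$ and $U(0)=\max\{Z(0),w+\Delta\}$. A policy with lookahead $h$ knows all three at time $t$. It will keep the stock at time $t$ between $Z(t)+\Delta$ and $U(t)+\Delta$, so the capacity for which there is no stock in slot $t$ will be at most $Z(t)^-$. We compare this with a buffer of size $y$ that uses no lookahead:
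\[
V(0)=y,\qquad V(t)=\min\{y,\,V(t-1)^++\xi(t)\}.
\]

\begin{lemma}\label{lem:compare}
For all $t\geq0$, we have $Z(t)^-\leq V(t)^-$.
\end{lemma}

\begin{proof}
Suppose that $Z(t)<0$. Let $t_0<t$ be the last time before $t$ at which $Z(t_0)=G(t_0)$. Then $Z(i)=Z(i-1)^++\xi(i)$ for $t_0<i\leq t$. By the definition of $G(t_0)$,
\[
Z(i)\geq G(t_0)+\sum_{m=t_0+1}^i\xi(m)\geq w+v(i-t_0)>0,\qquad t_0\leq i\leq\min(t,t_0+H).
\]
Hence $t>t_0+H$ and $Z(t_0+H)\geq y\geq V(t_0+H)$. The recursions preserve the inequality $Z\geq V$ from then until time $t$.
\end{proof}

Although $y$ grows with $h$, the next lemma shows that the floor and the ceiling stay close to constants. Let
\[
E(t)=|Z(t)-w|+(U(t)-w-\Delta).
\]
We also split the path of $V$ into \emph{excursions}. An excursion begins in slot $t\geq1$ if $V(t-1)=y$, and ends with the first slot $t'\geq t$ for which $V(t')=y$. Excursions are i.i.d. The \emph{deficit} $\zeta$ of an excursion is the sum of $V^-$ over its slots. The excursion is \emph{$\tau$-long} if $V<0$ in one of its slots after the first $\tau$.

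\begin{lemma}\label{lem:moments}
If $\Delta$ is large enough, then the following hold for all $w>0$, $h$, $\lambda$ and $t$. The variables $E(t)$ have uniformly exponential tails, and $\E E(t)\leq\gamma\Delta/2$. Moreover, for all integers $\tau\geq1$,
\begin{equation}\label{eq:exc}
\E e^{\theta'\zeta}\leq1+e^{-\theta'y},\qquad
\E\bigl[e^{\theta'\zeta};\,\tau\text{-long}\bigr]\leq2^{-\tau}e^{-\theta'y}.
\end{equation}
\end{lemma}

\begin{proof}
The variable $A(t)$ is compound Poisson with jumps at most $s$ and mean in $[(d-\delta)\Delta,d\Delta]$. Also, $\xi\geq A-(1+\delta)\Delta$. Put $c=\delta/(ds)$. Using $e^{-x}\leq1-x+x^2/2$ for the first bound and~\eqref{eq:delta} for the second, we find
\[
\E e^{c(v-\xi)}\leq e^{-c\delta\Delta/2},\qquad\E e^{-\theta'\xi}\leq e^{-\delta\theta'\Delta}.
\]
Take $\Delta$ so large that both right-hand sides are at most $1/2$. The recursions give $Z(t)-w\leq G(t)-w$ and
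\[
w-Z(t)\leq\max_{0\leq i\leq t}\sum_{m=t-i+1}^t(-\xi(m)),\qquad
U(t)-w-\Delta\leq\max_{0\leq i\leq t}\bigl(G(t-i)-w-i\Delta/2\bigr).
\]
Bound the exponential of each maximum by a sum. This shows that $G(t)-w$ and the two right-hand sides have exponential moments of order $c$ at most $2$, $2$ and $4$, respectively. Since $c$ does not depend on $\Delta$, the claims about $E(t)$ follow for large $\Delta$.

Let $\Sigma_i$ be the sum of $i$ consecutive values of $\xi$, starting with the first slot of an excursion. The deficit accumulated in its first $i$ slots is $\max_{m\leq i}(-y-\Sigma_m)^+$. So if $\zeta>0$, then $\zeta=-y-\Sigma_i$ for some $i\geq1$, and we can take $i>\tau$ if the excursion is $\tau$-long. Summing the bounds $\E e^{-\theta'\Sigma_i}\leq2^{-i}$ gives~\eqref{eq:exc}.
\end{proof}

\section{Shared reserves}\label{sec:reserve}

By Lemmas~\ref{lem:compare} and~\ref{lem:moments}, a server is out of stock for a fraction $O(e^{-\theta'y})$ of the time. In this section, we reduce its unused capacity to order $\epsilon$ by giving it $K$ levels of reserve work. Each level will cost about $1/d$ jobs per server. We work over the slots $0,\dots,B-1$, for a fixed integer $B$. The constants $C$ in this section do not depend on $w$ or $B$.

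Let $z_0=\theta'y$ and $T_0=1$. If $z_0\geq L$, we set $K=0$ and mark no jobs; no moment assumption is then needed. Otherwise, assume that $\E S^p<\infty$, and put $b=1/p$ and $\sigma=1/(1+(4d+4)b)$. Define
\begin{equation}\label{eq:levels}
u_k=\sigma z_{k-1},\qquad x_k=q(u_k),\qquad z_k=z_{k-1}+\theta'x_k,
\end{equation}
and let $K$ be the first index with $z_K\geq L$. For $1\leq k\leq K$, let $T_k$ be the least power of two that is at least $e^{(1+(4d+3)b)u_k}$, and let
\[
\tau_k=\lceil T_ke^{-2bu_k}\rceil,\qquad\beta_k=e^{-(1+3b)u_k}.
\]
These choices give
\begin{equation}\label{eq:scales}
\begin{gathered}
x_k\leq Ce^{bu_k},\qquad e^{-2bu_k}\leq\tau_k/T_k\leq2e^{-2bu_k},\qquad T_ke^{-z_{k-1}}\leq2e^{-bu_k},\\
\beta_kT_k\geq e^{4dbu_k},\qquad\tau_k\geq\beta_k\tau_k\geq e^{6bu_k}.
\end{gathered}
\end{equation}
Put $\varrho=e^{-z_0}+\sum_{k=1}^Ke^{-bu_k}$. For large $w$, we have $u_1\geq\sigma\theta'w\geq1$ and $u_{k+1}-u_k\geq\sigma\theta'q(1)$. Hence $\varrho\to0$ as $w\to\infty$, uniformly in $\lambda$ and $h$. In particular, we may assume that $\tau_k\leq T_k/4$.

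\medskip\noindent\emph{Marks.}
Choose $x_{\max}\geq s$ with $\E[S;S>x_{\max}]\leq\epsilon/8$ and, if $K\geq1$, with $x_{\max}\geq q(u_K+1)$. Then $p_k=\prob(x_k\leq S\leq x_{\max})\geq e^{-u_k}/2$. There are two marks for each level, \emph{shared} and \emph{backup}, and a job receives at most one mark. A job with size in $[x_k,x_{\max}]$ receives each mark of level $k$ with probability $\beta_k/(\lambda\Delta p_k)$. The total marking probability is at most $C\varrho$, which is at most $\gamma/4$ for large $w$. The $2K$ marked streams and the ordinary stream are independent Poisson processes, and each marked stream has rate $n\beta_k$ per slot. From a job marked at level $k$, we cut a \emph{piece} of size exactly $x_k$.

\medskip\noindent\emph{Epochs.}
Each server $j$ draws an independent phase $\varphi_j$, uniform on $\{0,\dots,T_K-1\}$. Its level-$k$ \emph{epochs} are the intervals $[\varphi_j+iT_k,\varphi_j+(i+1)T_k)$ for integer $i$. The epochs of one server are nested, and its level-$0$ epochs are the slots. The \emph{collection period} of a level-$k$ epoch consists of the $\tau_k$ slots preceding it.

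\medskip\noindent\emph{Holding rules.}
The following rules are run at each level $k\geq1$ from time $-3T_K$ onwards, with simulated arrivals before time $0$.
\begin{itemize}
\item A shared piece is accepted if, when it arrives, each of its $d$ servers is in the collection period of a level-$k$ epoch that is not yet \emph{matched}. These $d$ epochs become matched. The piece is attached to all of them and is held for $T_k+2\tau_k$ slots.
\item The first backup piece owned by $j$ in one of its collection periods is held for $\tau_k$ slots. If the epoch begins unmatched, then this piece is attached to it and is instead held for $T_k+2\tau_k$ slots in all.
\item All other pieces are released on arrival.
\end{itemize}
Whatever is left of a held piece is released when its holding time expires. We count a piece as held until then, even if it has been used up.

\medskip\noindent\emph{Use of the reserves.}
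Suppose that server $j$ is out of stock during an excursion of $V_j$ that began in slot $t$. It considers the pieces attached to its epochs containing $t$, and works on the one of lowest level that is still held and not used up. If there is none, the capacity is \emph{wasted}.

\begin{lemma}\label{lem:held}
Let $nN_k(t)$ be the number of level-$k$ pieces held at time $t\in[0,B]$. Then
\[
\limsup_{n\to\infty}\bigl|\E N_k(t)-1/d\bigr|\leq Ce^{-2bu_k}.
\]
\end{lemma}

\begin{proof}
We drop the index $k$. Let $n\phi$ be the number of epochs that begin unmatched in $(t-2T,t]$. Let $f(r)$ be the fraction of servers that, at time $r$, are in the collection period of an epoch not yet matched. Then $\int_{t-3T}^tf(r)\,dr\geq\phi\tau$.

Shared pieces are accepted with intensity at least $n\beta((f(r)-d/n)^+)^d$. Each server has at most four collection periods meeting $[t-3T,t]$, so at most $4n/d\leq2n$ pieces are accepted in this interval. By Jensen's inequality,
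\[
3T\beta\Bigl(\Bigl(\frac{\tau\E\phi}{3T}-\frac dn\Bigr)^+\Bigr)^d\leq2 .
\]
Thus $\limsup_n\E\phi\leq3(T/\tau)(\beta T)^{-1/d}\leq3e^{-2bu}$.

If the current epoch of a server is matched, its shared piece is being held. So $\E N(t)\geq(1-\E\phi)/d$. Conversely, a shared piece held at time $t$ is attached to $d$ epochs beginning in $[t-T-2\tau,t+\tau]$. A backup piece held at time $t$ belongs to an epoch that either begins in $[t-\tau,t+\tau]$ or is counted by $\phi$. As the phases are uniform, $\E N(t)\leq1/d+C\tau/T+\E\phi$. The lemma follows from~\eqref{eq:scales}.
\end{proof}

We next bound the waste by quantities that do not depend on the allocations. Let $O_0(j,t)$ be the deficit, accumulated before time $B$, of the excursion of $V_j$ that begins in slot $t$. It is zero if there is no such excursion. For a level-$k$ epoch $I$ of server $j$, define the \emph{demand}
\[
D_k(j,I)=\sum_{I'\subseteq I}O_{k-1}(j,I'),
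\]
where the sum runs over the level-$(k-1)$ epochs of $j$. If $I$ is matched, let $\widetilde D_k(j,I)$ be the sum of the demands of the other $d-1$ epochs to which its piece is attached. Otherwise, let $\widetilde D_k(j,I)=0$.

Call $I$ \emph{faulty} if no level-$k$ backup piece owned by $j$ arrives in its collection period, or if an excursion beginning in $I$, stopped at time $B$, is $\tau_k$-long. Define the \emph{overflow}
\[
O_k(j,I)=\begin{cases}
D_k(j,I),&\text{if $I$ is faulty},\\
\bigl(D_k(j,I)-(x_k-\widetilde D_k(j,I))^+\bigr)^+,&\text{otherwise}.
\end{cases}
\]

Suppose that the stocks respect their floors, and consider the out-of-stock capacity of $j$ during the excursions beginning in $I$. We claim that at most $D_k(j,I)$ of it is left unused by the levels below $k$, and at most $O_k(j,I)$ by the levels up to $k$. For $k=0$, the second assertion is Lemma~\ref{lem:compare}. For the inductive step, note that an epoch that is not faulty has a piece attached to it, and this piece is held for as long as these excursions can need it. The other servers take at most $\widetilde D_k(j,I)$ from it. This proves the claim.

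It follows that the waste of $j$ in $[t_1,t_2)$ is at most $\Xi_j(t_1,t_2)$, defined as follows. We sum $O_K(j,I)$ over the level-$K$ epochs that meet $[t_1,t_2)$, and add the deficit accumulated in this interval by any excursion that began before $t_1$.

\begin{lemma}\label{lem:overflow}
If $w$ is large enough, then for all integers $0\leq t_1<t_2\leq B$,
\[
\limsup_{n\to\infty}\E\,\Xi_j(t_1,t_2)\leq\frac{\epsilon\Delta}4(t_2-t_1)+C\varrho .
\]
Moreover, if $1\leq k\leq K$ and $I$ is the level-$k$ epoch of $j$ containing a given time, then $\limsup_n\E D_k(j,I)\leq Ce^{-bu_k}$.
\end{lemma}

\begin{proof}
We first reduce to independent variables. Condition on the phases and on the shared streams. The demands and overflows of $j$ involve only servers within distance $K$ of $j$ in the hypergraph formed by the jobs with shared marks. This hypergraph has $O(n)$ independent uniform edges on average. So the ball of radius $K$ is a hypertree w.h.p., and its size is tight in $n$. The ordinary arrival streams of the servers in the ball can be coupled to agree w.h.p.\ with independent streams, because only $O(1/n)$ jobs on average contain two given servers. All the quantities to be estimated are bounded uniformly in $n$. We may therefore assume that the ball is a hypertree and that these streams are independent.

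For each server and each slot in which no excursion begins, insert an independent auxiliary excursion. Also let all excursions run to completion. These changes can only increase demands and overflows. By the Markov property, the excursions indexed by servers and slots are now i.i.d. They are independent of the backup streams, whose restrictions to distinct owners, levels or collection periods are also independent.

When the recursion for $O_k(j,I)$ is expanded, other servers are reached along paths of shared pieces with strictly decreasing levels. In a hypertree, each server is reached along at most one such path. Hence the summands of $D_k(j,I)$ and those of $\widetilde D_k(j,I)$ depend on disjoint sets of the independent variables. They are also independent of the event $\mathcal B$ that no backup piece arrives for $I$, which has probability $e^{-\beta_k\tau_k}$.

Let $\psi_k$ be the supremum of $\E e^{\theta'O_k}-1$ over all such hypertree configurations. Put
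\[
\omega_k=\frac{\psi_ke^{z_k}}{T_k},\qquad g_k=\frac{T_k}{T_{k-1}}\psi_{k-1}=\omega_{k-1}T_ke^{-z_{k-1}} .
\]
By~\eqref{eq:exc}, $\omega_0\leq1$. By independence, $\E e^{\theta'D_k}\leq e^{g_k}$. For $r,r'\geq0$, we have $e^{(r-r')^+}-1\leq e^{-r'}(e^r-1)$. Therefore
\begin{equation}\label{eq:step}
e^{\theta'O_k}-1\leq\bigl(e^{\theta'D_k}-1\bigr)\bigl(e^{\theta'(\widetilde D_k-x_k)}+\ind_{\mathcal B}\bigr)+\sum_{t\in I}e^{\theta'D_k}\ind(\text{excursion $t$ is $\tau_k$-long}).
\end{equation}

To treat the last sum, let $D_k^{(t)}\leq D_k$ be the demand computed with excursion $t$ of server $j$ deleted. It is independent of that excursion. Restoring the excursion adds its deficit $\zeta$ and can make one epoch at each lower level faulty. Thus $D_k\leq D_k^{(t)}+\zeta+x_1+\dots+x_{k-1}$. By~\eqref{eq:exc}, each term of the sum has mean at most $e^{g_k+z_{k-1}}2^{-\tau_k}$. Taking expectations in~\eqref{eq:step} and multiplying by $e^{z_k}/T_k$, we get
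\[
\omega_k\leq\omega_{k-1}e^{dg_k}\bigl(1+e^{\theta'x_k-\beta_k\tau_k}\bigr)+e^{g_k+2z_k}2^{-\tau_k}.
\]
If $\omega_{k-1}\leq2$, then~\eqref{eq:scales} gives $g_k\leq4e^{-bu_k}$. Also $z_k\leq Ce^{bu_k}$, while $\tau_k$ and $\beta_k\tau_k$ are at least $e^{6bu_k}$. Hence $\omega_k\leq\omega_{k-1}+Ce^{-bu_k}$. Taking $w$ so large that $C\varrho\leq1$, we conclude by induction that $\omega_k\leq2$ for all $k\leq K$.

The bound on the demand follows, since $\E D_k\leq(e^{g_k}-1)/\theta'$. Similarly, $\E O_K\leq2T_Ke^{-z_K}/\theta'$. At most $2+(t_2-t_1)/T_K$ epochs of level $K$ meet $[t_1,t_2)$. An excursion that begins in slot $t_1-i$ contributes to $\Xi_j$ through the last term of its definition only if it is $i$-long. By~\eqref{eq:exc}, that term has mean at most $e^{-z_0}/\theta'$. The bound on $\Xi_j$ now follows from $e^{-z_K}\leq\epsilon$, $T_Ke^{-z_K}\leq2\varrho$ and $\Delta\geq8/\theta'$.
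\end{proof}

\section{Stability and uniform bounds}\label{sec:policy}

In this section, we combine the stocks and the reserves into a policy. We show that its allocations are feasible w.h.p., and then count the jobs that it keeps.

Time is divided into \emph{cycles} of $B$ slots. Each server permanently devotes a fraction $\epsilon/4$ of its capacity to a processor-sharing queue for the jobs larger than $x_{\max}$ that it owns. It devotes another $\epsilon/4$ to an FCFS \emph{clean-up queue}. At the end of a cycle, every unfinished part of a job outside these two queues joins the clean-up queue of the server to which it was allocated, or of its owner if it was not allocated.

Everything else restarts in each cycle with fresh randomness. The arrivals before and after the cycle that are needed in Sections~\ref{sec:stock} and~\ref{sec:reserve} are simulated independently. Thus the cycles are i.i.d. The policy also uses \emph{dummy work}, which includes the simulated pieces. Dummy work is scheduled like real work, with the server in fact idling, and is discarded when the cycle ends. Within the cycle $[0,B)$, the policy is as follows.

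\begin{enumerate}
\item \emph{Side queues.} Each server has four processor-sharing side queues, initially empty. Each takes a fraction $\gamma$ of the capacity while it is non-empty. The first queue of the owner receives the unmarked jobs with size in $(s,x_{\max}]$, and the parts of marked jobs other than their pieces. The other three receive the pieces released during the cycle, according to whether the holding time was $0$, $\tau_k$ or $T_k+2\tau_k$.

\item \emph{Service.} All remaining capacity, which is at least a fraction $1-5\gamma$, goes to the stock in FCFS order. When the stock is empty, it goes to the reserves as described in Section~\ref{sec:reserve}.

\item \emph{Allocation.} Let $M_j(t)+\Delta$ be the stock of $j$ once this step has been carried out at time $t$. Let $\bar M(t)$ be the average of $M_j(t)$ over $j$. At each time $t=1,\dots,B-1$, allocate the ordinary jobs of slot $t-1$ so that
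\begin{equation}\label{eq:tube}
Z_j(t)\leq M_j(t)\leq U_j(t)\qquad\text{for all }j .
\end{equation}
At time $0$, instead fill the stocks with dummy work up to $M_j(0)=Z_j(0)$. In either case, if the average is then below $w+2\Delta/5$, top it up to this value with dummy work, preserving~\eqref{eq:tube}. This is possible because $U_j(t)\geq w+\Delta$.
\end{enumerate}
If no allocation satisfies~\eqref{eq:tube}, the cycle \emph{fails}, and its remaining jobs wait for the clean-up.

We use the standard fact that, in a processor-sharing queue, deleting or shortening jobs delays no other job. The first side queue is an M/G/1 queue with utilisation at most $1/2$. For each of the other three, shift the marked streams in time by the corresponding holding times. This yields a Poisson stream of full pieces that contains the actual input. By~\eqref{eq:scales}, $\sum_k\beta_k(x_k+x_k^2)\leq C\varrho$. So, for large $w$, each of these queues is dominated by an M/G/1 queue with utilisation at most $1/2$ and mean workload at most $C\varrho$. The number of parts in any side queue is therefore stochastically dominated by a geometric variable of mean one. The same holds for the queue of jobs larger than $x_{\max}$.

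\begin{lemma}\label{lem:feasible}
If $w$ is large enough, then for all fixed $\lambda$, $h$ and $B$, a cycle fails with probability tending to zero as $n\to\infty$.
\end{lemma}

\begin{proof}
We begin with a law of large numbers. The real and simulated jobs of a cycle form a marked hypergraph with a Poisson number of independent uniform edges, of mean $O(n)$. For a fixed radius, the balls around two given servers are within total variation distance $o(1)$ of two independent Poisson Galton--Watson hypertrees; see~\cite{ASt} for this local approach. Consequently, for a function of the ball whose second moment is bounded in $n$, the average over the servers differs from its mean by $o(1)$ in probability.

This applies to $E_j(t)$, to the work arriving with owner $j$, and to the workloads of the M/G/1 queues just described. It also applies to the demands, to $\Xi_j$, and to the numbers of held pieces owned by $j$. Indeed, the acceptance of a shared piece is determined by the jobs reached from it along chains of intersecting jobs with decreasing arrival times. The mean number of such chains of length $m$ is at most $c^m/m!$, where $c$ does not depend on $n$ (this argument is from~\cite{NO}). So these quantities agree with functions of a ball of large fixed radius, except with arbitrarily small probability. Only finitely many averages are involved, and none depends on the allocations.

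Let $R(t)$ be the average work per server in the side queues and held pieces. The held work at level $k$ is at most $x_kN_k(t)$ per server. It falls short of this by at most the average, over the servers, of the demands of the two epochs beginning in $(t-2T_k,t]$. By Lemmas~\ref{lem:held} and~\ref{lem:overflow}, it is w.h.p.\ within $Ce^{-bu_k}$ of $x_k/d$. The first side queue starts empty, so its mean workload is non-decreasing in time. Hence, w.h.p., the following hold for all integer times $t$ and $t_1<t_2$ in the cycle, up to any failure:
\begin{itemize}
\item $\frac1n\sum_jE_j(t)\leq\gamma\Delta$ and $R(t_1)-R(t_2)\leq C\varrho$;
\item the work per server brought in $[t_1,t_2)$ by jobs of size at most $x_{\max}$, plus the waste per server in this interval, is at most $(\lambda+\epsilon/4)\Delta(t_2-t_1)+C\varrho$.
\end{itemize}
Here $C$ does not depend on $w$. In addition, the conclusion of Lemma~\ref{lem:static} holds w.h.p.\ for every batch. On these events, we show by induction that step~3 succeeds at time $t$ and that
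\begin{equation}\label{eq:band}
w+2\Delta/5\leq\bar M(t)\leq w+3\Delta/5 .
\end{equation}
At time $0$ the average floor is at most $w+\gamma\Delta$, so there is a top-up and~\eqref{eq:band} holds.

Suppose that the claim holds up to time $t-1$. The stock of $j$ just before time $t$ is $W_j=(M_j(t-1)+\Delta-c_j)^+$, where $c_j\in[(1-5\gamma)\Delta,\Delta]$ is the capacity offered to it in the last slot. Condition~\eqref{eq:tube} asks for an allocation with limits
\[
l_j=(Z_j(t)+\Delta-W_j)^+,\qquad r_j=U_j(t)+\Delta-W_j .
\]
Since $W_j\geq Z_j(t-1)^+$, we have $l_j\leq\xi_j(t)+\Delta=(A_j(t)-\delta\Delta)^+$. Since $W_j\leq U_j(t-1)+5\gamma\Delta$, we have $r_j\geq\Delta/4$. Also $l_j\leq r_j$. This verifies (i) in Lemma~\ref{lem:static}.

Let $X_j$ be the point of $[0,\Delta]$ nearest to $M_j(t-1)-w$. By~\eqref{eq:tube}, these two numbers differ by at most $E_j(t-1)$. So the average of $X$ lies in $[\Delta/3,2\Delta/3]$ by~\eqref{eq:band}, and $|W_j-w-X_j|\leq E_j(t-1)+5\gamma\Delta$. It follows that
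\[
|l_j-(\Delta-X_j)|+|r_j-(2\Delta-X_j)|\leq E_j(t)+2E_j(t-1)+10\gamma\Delta .
\]
The average of the right-hand side is at most $13\gamma\Delta=\kappa\Delta$. This verifies (ii), so the allocation exists.

The lower bound in~\eqref{eq:band} holds by construction. For the upper bound, let $t_1\leq t$ be the time of the last top-up, so that $\bar M(t_1)=w+2\Delta/5$. Apart from waste, each server does $(1-\epsilon/2)\Delta$ units of work per slot on stocks, side queues and held pieces. If $t_1<t$, conservation of work gives
\[
\bar M(t)-\bar M(t_1)\leq\bigl(\lambda+\tfrac\epsilon4-1+\tfrac\epsilon2\bigr)\Delta(t-t_1)+C\varrho+R(t_1)-R(t)\leq2C\varrho .
\]
For large $w$, this is at most $\Delta/5$, which completes the induction.
\end{proof}

We now fix $w$, and allow constants to depend on it.

\begin{lemma}\label{lem:count}
We have $T^*(\lambda,h)\leq K/d+C$.
\end{lemma}

\begin{proof}
A job is present only if one of its parts is, so it suffices to count parts. The number of jobs in a cycle that contain a given server is Poisson with mean at most $dB\Delta$. By Lemma~\ref{lem:feasible} and the Cauchy--Schwarz inequality, failed cycles therefore contribute $o(1)$ to all the moments below, as $n\to\infty$ with $B$ fixed.

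The side queues and the queue of jobs larger than $x_{\max}$ hold at most five parts per server on average. By Lemma~\ref{lem:held}, held pieces contribute at most $K/d+C$.

An ordinary job waits at most one slot to be allocated. The stock is served at more than half speed, so a part allocated to $j$ at time $t$ remains in it for at most $\Lambda_j(t)=2+2U_j(t)/\Delta$ slots. The number of such parts is at most the number $\nu_j(t)$ of jobs containing $j$ that arrive in slot $t-1$. By Lemma~\ref{lem:moments} and the Cauchy--Schwarz inequality, $\E[\nu_j(t)\Lambda_j(t)]\leq C$. So ordinary jobs contribute at most $C$ per server to the time average.

It remains to treat the clean-up queue. Let $m$ be the number of parts that join it at server $j$ at the end of a cycle. Those from the stock number at most $\sum_t\nu_j(t)\ind(\Lambda_j(t)\geq B-t)$. Since $\Lambda_j(t)$ has uniformly exponential tails, Minkowski's inequality bounds the $L^2$ norm of this sum independently of $B$. The numbers from the side queues have geometric tails. The held pieces and unallocated jobs arrived in the last $2T_K$ slots. Hence $\limsup_n\E m^2$ is bounded uniformly in $j$ and $B$, by a number that may depend on $\lambda$ and $h$.

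The batches of different cycles are i.i.d., and each brings work $\Omega\leq x_{\max}m$. The queue can clear $\epsilon B\Delta/4$ units of work per cycle, which exceeds $\E\Omega+1$ for large $B$. By Kingman's bound~\cite{King}, the mean backlog found by a batch is then at most $\E\Omega^2/(2(\epsilon B\Delta/4-\E\Omega))$. This backlog is independent of the batch. So the expected total time that the parts of one batch spend in the queue is bounded uniformly in large $B$. There is one batch every $B$ slots. For given $\lambda$ and $h$, we may thus choose $B$ so that the queue holds at most one part on average for all large $n$.

Adding these contributions gives $T^*(\lambda,h)\leq(K/d+C)/\lambda$. Since $K\leq C(1+L)$ and $\epsilon L\leq1$, the lemma follows.
\end{proof}

\begin{proof}[Proof of part 1 of Theorem~\ref{thm:threshold}]
Choose $\theta'$ and $\delta$ so that $(1+\eta)(1-3\delta)\theta'\geq\theta$, and take $w\geq d\Delta$. If $h\geq(1+\eta)h^*$, then~\eqref{eq:y} gives $z_0=\theta'y\geq L$. So $K=0$, no moment beyond the first is used, and Lemma~\ref{lem:count} gives the result.
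\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:law}]
We have $a_-<\sigma\theta$. Choose $\theta'$ and $\delta$ so that $(1-3\delta)\sigma\theta'\geq a_-$, and take $w\geq d\Delta+1/(\sigma\theta')$. By~\eqref{eq:y} and~\eqref{eq:levels},
\[
\sigma z_0\geq1+a_-(d-1)h,\qquad\sigma z_k\geq\sigma z_{k-1}+a_-\,q(\sigma z_{k-1}).
\]
By monotonicity, $\sigma z_k$ is at least the $k$th iterate of~\eqref{eq:map} with $a=a_-$. As $\sigma<1$, it follows that $K\leq K_{a_-}(\lambda,h)$. Lemma~\ref{lem:count} completes the proof.
\end{proof}

\section{Conclusion and Discussions}\label{sec:discussion}

We have studied the least mean delay that a size-aware scheduler can achieve in a large system in which each job may use $d$ random servers. The growth of this delay in heavy traffic is caused by ignorance of the future. A lookahead slightly above $\log(1/(1-\lambda))/(\theta(d-1))$ removes it for every size distribution, and the constant cannot be lowered when all exponential moments are finite. With less lookahead, and a finite moment of order $p>1$, the delay is governed by the recursion~\eqref{eq:map}. Taking $h=0$ answers the question of Ganesh and Mukhopadhyay for centralised schedulers that know the sizes: for exponential sizes, the delay can be reduced to $(1+o(1))\frac1d\log_d\log\frac1{1-\lambda}$, and no further.

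Several questions remain. Our policy solves a global flow problem in each slot, and its constants are large. It would be useful to know whether a simple distributed rule has the same performance. We have not estimated how large $n$ must be in terms of $\lambda$, nor described the behaviour for $h=(1+o(1))h^*$ beyond the leading term. Finally, we assumed that announcements are exact. We do not know how much of their value survives when some announced jobs are cancelled.

\begin{thebibliography}{99}

\bibitem{ASt} D.~Aldous and J.~M. Steele. The objective method: probabilistic combinatorial optimization and local weak convergence. In \emph{Probability on Discrete Structures}, pages 1--72. Springer, 2004.

\bibitem{AS} V.~Anantharam and J.~Salez. The densest subgraph problem in sparse random graphs. \emph{Ann. Appl. Probab.}, 26(1):305--327, 2016.

\bibitem{Bray} R.~L. Bray. The lookahead required to bound costs in the overloaded loss network is $\Theta(\log(N)/N)$. arXiv:2601.14538, 2026.

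\bibitem{GM} A.~Ganesh and A.~Mukhopadhyay. A model of job parallelism for latency reduction in large-scale systems. arXiv:2203.08614, 2022.

\bibitem{Gardner} K.~Gardner, M.~Harchol-Balter, A.~Scheller-Wolf, M.~Velednitsky, and S.~Zbarsky. Redundancy-d: the power of d choices for redundancy. \emph{Oper. Res.}, 65(4):1078--1094, 2017.

\bibitem{GVH} N.~Gast and B.~Van Houdt. Approximations to study the impact of the service discipline in systems with redundancy. arXiv:2401.07713, 2024.

\bibitem{GSH} I.~Grosof, Z.~Scully, and M.~Harchol-Balter. Load balancing guardrails: keeping your heavy traffic on the road to low response times. arXiv:1905.03439, 2019.

\bibitem{Hajek} B.~Hajek. Performance of global load balancing by local adjustment. \emph{IEEE Trans. Inform. Theory}, 36(6):1398--1414, 1990.

\bibitem{HVH} T.~Hellemans and B.~Van Houdt. Mean waiting time in large-scale and critically loaded power of d load balancing systems. \emph{Proc. ACM Meas. Anal. Comput. Syst.}, 5(2), 2021.

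\bibitem{King} J.~F.~C. Kingman. Some inequalities for the queue GI/G/1. \emph{Biometrika}, 49:315--324, 1962.

\bibitem{Mit} M.~Mitzenmacher. The power of two choices in randomized load balancing. \emph{IEEE Trans. Parallel Distrib. Syst.}, 12(10):1094--1104, 2001.

\bibitem{MD} M.~Mitzenmacher and M.~Dell'Amico. The supermarket model with known and predicted service times. arXiv:1905.12155, 2019.

\bibitem{NO} H.~N. Nguyen and K.~Onak. Constant-time approximation algorithms via local improvements. In \emph{Proc. IEEE FOCS}, 2008.

\bibitem{SEK} P.~Sanders, S.~Egner, and J.~Korst. Fast concurrent access to parallel disks. \emph{Algorithmica}, 35(1):21--55, 2003.

\bibitem{Sch} A.~Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}, Chapter 11. Springer, 2003.

\bibitem{SSX} J.~Spencer, M.~Sudan, and K.~Xu. Queuing with future information. \emph{Ann. Appl. Probab.}, 24(5):2091--2142, 2014.

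\bibitem{TX} J.~N. Tsitsiklis and K.~Xu. Flexible queueing architectures. \emph{Oper. Res.}, 65(5):1398--1413, 2017.

\bibitem{VDK} N.~D. Vvedenskaya, R.~L. Dobrushin, and F.~I. Karpelevich. Queueing system with selection of the shortest of two queues: an asymptotic approach. \emph{Problems Inform. Transmission}, 32:15--27, 1996.

\bibitem{XSRG} R.~Xie, Z.~Scully, R.~Righter, and I.~Grosof. Optimal scheduling in generalized switch in heavy traffic. arXiv:2609.17735, 2026.

\bibitem{Xu} K.~Xu. Necessity of future information in admission control. \emph{Oper. Res.}, 63(5):1213--1226, 2015.

\end{thebibliography}

\end{document}
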